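# Multiobjective programs that are convex fractional programs in disguise

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a converse to the sufficiency theorems of fractional multiobjective programming. Consider a smooth multiobjective problem with a compact connected feasible set that satisfies linear independence conditions. Suppose that all objective multipliers are positive, or that there are two objectives and the constraints satisfy strict complementarity. Then the strong second-order condition holds at every Karush–Kuhn–Tucker point if and only if one diffeomorphism turns the whole problem into the minimization of ratios of strongly convex functions to positive affine functions under convex constraints. The Pareto front need not be convex, so the denominators cannot be removed. When objective multipliers may vanish, an example with eighteen objectives shows that even quasiconvexity can be unattainable. A version with slack variables and a homeomorphism holds without any positivity assumption on the multipliers.

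**Keywords** Fractional multiobjective programming · Hidden convexity · Invexity · Generalized convex-affine function · Second-order condition

**Mathematics Subject Classification** 90C29 · 90C32 · 90C26 · 90C46

## 1 Introduction

Sufficiency of the Karush–Kuhn–Tucker (KKT) conditions in *fractional multiobjective optimization* has been proved under many generalized convexity assumptions (see e.g., Bector et al. 1993; Kuk et al. 2001; Chuong and Kim 2016). The model case is the minimization of ratios of convex functions to positive affine functions over a convex set. Sufficiency survives a change of variables, whereas convexity does not. This observation lies behind *invexity* (Hanson 1981; Craven 1981) and its descendants, among them the *generalized convex-affine* functions of Chuong and Kim (2016).

It is natural to ask how far such classes reach beyond the model case. If the KKT conditions of a problem are sufficient, is it a classical problem written in unsuitable coordinates? For several objectives, convex programs are the wrong model. A change of variables preserves the Pareto front, and that front can be nonconvex even when every KKT point is efficient.

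We show that *convex fractional* programs are the right model for a large class of smooth problems. Assume that the feasible set is compact and connected, that linear independence conditions hold, and that all objective multipliers are positive. Theorem 3.3 states that the strong second-order condition at the KKT points is then equivalent to a convex fractional form on the entire feasible set. The number of objectives is arbitrary, the active constraints may change along the efficient set, no variables are added, and objective values are preserved exactly. For two objectives, strict complementarity of the constraints can replace positivity. In the positive case, every problem whose KKT conditions remain sufficient under small perturbations has this form (Corollary 3.6). Positivity cannot be dropped in general (Theorem 4.1), but it is unnecessary if slack variables and homeomorphisms are allowed (Theorem 4.2).

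Martin (1985) characterized KKT sufficiency in scalar problems by invexity-type inequalities. Problems that can be transformed into convex ones were studied by Hanson and Mond (1987), Craven (1999), Galewska and Galewski (2005) and Nishioka (2025). The closest global normal forms known to us concern one unconstrained function (Grüne et al. 1999; Boumal et al. 2026; Sontag 2026). As in those works, we extend coordinates along a flow, but here one extension must serve all objectives and constraints. The differential-topological study of Pareto sets goes back to Smale (1973). Convexifying a front by transforming objective values is due to Li (1996). We use such a transformation as an intermediate step and undo it with the denominators. Our counterexample uses the idea of the nonstretchable pseudoline arrangement of Ringel (1956).

The results concern smooth data in finite dimensions. They describe structure and do not give an efficient way to compute the coordinates.

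Section 2 collects auxiliary results. Section 3 proves the main theorem, and Sect. 4 treats vanishing multipliers.

## 2 Preliminaries

Smooth means $C^\infty$, and $M$ is a smooth manifold of dimension $n\ge1$. Inequalities between vectors are componentwise. We write $F''$ for a Hessian and $Q[\xi]$ for the value of a quadratic form. The first lemma is Finsler's lemma combined with compactness.

**Lemma 2.1** *Let $Q$ and $R\succeq0$ be quadratic forms depending continuously on a parameter in a compact space. If $Q$ is always positive definite on the null space of $R$, then $Q+NR\succ0$ for all parameters when $N$ is large.*

The second is a form of the Tietze–Nakajima theorem.

**Lemma 2.2** (See Bjorndahl and Karshon 2010) *Let $Z$ be a compact connected metric space and let $\pi:Z\to\mathbb R^d$ be continuous. Suppose that every point has an open neighborhood that $\pi$ maps homeomorphically onto a convex set. Then $\pi$ is injective and $\pi(Z)$ is convex.*

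Let $F_k$ and $G_i$ be finitely many smooth functions on $M$, and let $C=\{G_i\le0\text{ for all }i\}$ be compact. An *ascent vector* at $x\in C$ is a tangent vector along which all $F_k$, and all $G_i$ vanishing at $x$, have positive derivative. Let $\Theta$ be the compact set of points of $C$ with no ascent vector.

An *ascent field* is a smooth compactly supported vector field that vanishes on $\Theta$ and consists of ascent vectors on $C\setminus\Theta$. One obtains such a field by extending ascent vectors locally, cutting them off, and summing countably many with small positive coefficients. Its backward flow preserves $C$ and does not increase any $F_k$.

**Lemma 2.3** *Suppose that each $x\in\Theta$ is isolated in $\{x'\in C: F(x')\le F(x)\}$. Then there is a continuous retraction $\omega:C\to\Theta$ with $F\circ\omega\le F$.*

*Proof* Follow an ascent field backwards from $x\in C$. The limit set is invariant and $F$ is constant on it, so it lies in $\Theta$. A point $\bar x$ of the limit set is a strict local minimizer on $C$ of $\max_k(F_k-F_k(\bar x))$, and this function does not increase along backward trajectories. Hence $\bar x$ has arbitrarily small backward invariant neighborhoods in $C$. The trajectory therefore converges to $\bar x$, and $\omega(x):=\bar x$ is continuous. □

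The last lemma compresses a large region into a thin shell while only increasing Hessians. Identify an open set $G\subset M$ with an open subset of $\mathbb R^n$. Let $B\subset G$ be a compact convex body with smooth, positively curved boundary. Let $V$ be a smooth compactly supported field on $M$ pointing strictly outward along $\partial B$.

Each trajectory meets $\partial B$ at most once. The flow thus gives coordinates $(\theta,s)\in\partial B\times\mathbb R$ on an open set $O\subset M$, with $V=\partial/\partial s$. Put $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. For $c,A\ge1$, define
$$P(s):=1+Ae^{cs}\chi(s),\qquad \tau(s):=\int_0^s\frac{ds'}{P(s')}.$$
Let $\Psi$ be the identity on $B$ and $(\theta,s)\mapsto(\theta,\tau(s))$ on $O$. We have $\tau(\infty)\to0$ as $A\to\infty$, uniformly in $c$. For large $A$, therefore, $\Psi$ is a diffeomorphism of $B\cup O$ onto an open subset of $G$. Write $\Phi:=\Psi^{-1}$.

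**Lemma 2.4** *Let $F$ be smooth on $M$, let $q$ be affine and positive on $G$, and let $E\subset O\cap\{s\ge0\}$ be compact with $VF>0$ on $E$. There is $\varkappa>0$ such that, for all large $c$ and $A$,*
$$\big(q\cdot(F\circ\Phi)\big)''(d)\succeq(qF)''(d)+\varkappa\,(P(s)-1)\,\mathrm{Id}\tag{2.1}$$
*whenever $(\theta,s)\in E$ and $d=\Psi(\theta,s)$.*

*Proof* Write $d=(\theta,t)$ and $s=b(t)$, where $b=\tau^{-1}$. With $P=P(s)$, we have
$$b'=P,\qquad b''\ge cP(P-1),\qquad 0\le s-t\le t(P-1).$$
The last estimate follows from the convexity of $b$.

Let dots denote derivatives along a unit-speed straight line through $d$. Using finitely many charts of $\partial B$, put
$$\begin{aligned}H(s,P):={}&F_{\theta\theta}[\dot\theta]+2PF_{\theta s}\dot\theta\dot t+P^2F_{ss}\dot t^2+F_\theta\ddot\theta+PF_s\ddot t\\&+2(\dot q/q)(F_\theta\dot\theta+PF_s\dot t),\end{aligned}$$
where the derivatives of $F$ are evaluated at $(\theta,s)$. After division by $q$, the second derivatives of $q\cdot(F\circ\Phi)$ and $qF$ are $H(s,P)+F_sb''\dot t^2$ and $H(t,1)$, respectively.

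Below, $N$ denotes constants independent of $c$ and $A$. Since $s$ is bounded on $E$,
$$H(s,1)-H(t,1)\ge-Nt(P-1),$$
$$H(s,P)-H(s,1)\ge(P-1)\big(F_s\ddot t-N|\dot t|-NP\dot t^2\big).$$
The Hessian of $t$ is positive definite on the tangent spaces of $\partial B$. By Lemma 2.1, there is $\delta>0$ such that $F_s\ge\delta$ on $E$ and $F_s\ddot t\ge\delta-N\dot t^2$ for small $t$. The difference of the two second derivatives, divided by $q$, is thus at least
$$(P-1)\big[\delta-Nt-N|\dot t|+(\delta c-N)P\dot t^2\big].$$
For large $c$, the last two terms in the bracket sum to at least $-\delta/4$. For large $A$, we have $Nt\le\delta/4$. This proves (2.1). □

## 3 Convex fractional forms in multiobjective optimization

Let $f=(f_1,\dots,f_m)$, $g=(g_i)_{i\in I}$ and $h=(h_1,\dots,h_l)$ be smooth on an open set $\Omega\subset\mathbb R^{n+l}$, with $I$ finite. Let $\bar y\in(\mathbb R\cup\{+\infty\})^m$ be a vector of upper bounds on the objectives. We consider
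$$\min{}_{\mathbb R^m_+}\{f(x)\mid x\in C\},\qquad C:=\{x\in\Omega\mid g(x)\le0,\ h(x)=0,\ f(x)\le\bar y\}.\tag{P}$$

The following are standing assumptions: $C$ is nonempty, compact and connected, and at each point of $C$ the gradients of the $h_j$ and the active $g_i$ are linearly independent. After shrinking $\Omega$, the set $M:=\{h=0\}$ is an $n$-dimensional manifold. All differentials and Hessians are taken on $M$.

A *KKT triple* $(x,\lambda,\mu)$ consists of $x\in C$, $\lambda\ge0$ and $\mu\ge0$ such that
$$\sum_k\lambda_k=1,\qquad\mu_ig_i(x)=0,\qquad d\mathcal L(x)=0,\quad\text{where }\mathcal L:=\sum_k\lambda_kf_k+\sum_i\mu_ig_i.$$
These triples form a compact set. Let $\Theta$ be the set of KKT points. By Gordan's theorem, it is the set of points of $C$ with no ascent vector. Put
$$u:=(f_1-f_m,\dots,f_{m-1}-f_m).$$

**Definition 3.1** (i) Condition (LI) holds if, at every KKT point, the differentials of the components of $u$ and of the active $g_i$ are linearly independent.

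(ii) The *strong second-order condition* (SOC) holds if, for every KKT triple, $\mathcal L''(x)$ is positive definite on
$$\{\xi\in T_xM\mid df_k\xi=0\text{ if }\lambda_k>0,\quad dg_i\xi=0\text{ if }\mu_i>0\}.$$

**Definition 3.2** Problem (P) has a *convex fractional form* if there are a compact convex set $D\subset\mathbb R^n$ and a diffeomorphism $\Phi$ from a neighborhood of $D$ onto a neighborhood of $C$ in $M$, with $\Phi(D)=C$, such that:

(a) $f_k\circ\Phi=p_k/q_k$, where $q_k$ is affine, and $q_k>0$ and $p_k''\succ0$ on $D$;

(b) near each of its zeros in $D$, the function $g_i\circ\Phi$ is a smooth positive multiple of a smooth convex function.

**Theorem 3.3** *Let* (LI) *hold, and assume one of the following:*

*(i) $\lambda_k>0$ for all $k$ in every KKT triple;*

*(ii) $m=2$, and $\mu_i>0$ for all active $i$ in every KKT triple.*

*Then* (P) *has a convex fractional form if and only if* (SOC) *holds.*

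For $m\ge2$, case (i) concerns problems whose bounds $\bar y$ exclude the KKT points of every proper subfamily of objectives. Case (ii) needs no bounds.

We prepare the proof with some notation and two lemmas. Under (SOC), Lemma 2.1 gives $K_0\ge1$ such that
$$\mathcal L''+K\sum_k\lambda_k\,df_k^2+K\sum_i\mu_i\,dg_i^2\succ0\tag{3.1}$$
for every KKT triple and every $K\ge K_0$. Put
$$\psi_k:=e^{Kf_k},\qquad L:=1\Big/\sum_k\psi_k,\qquad z_k:=L\psi_k.$$
The vector $z$ lies in the open unit simplex and is a diffeomorphic function of $u$. Moreover,
$$f_k=\frac{K^{-1}z_k\log(z_k/L)}{z_k}.\tag{3.2}$$

Given a KKT triple, set $a_k:=\lambda_k/\psi_k(x)$. By (3.1) and the usual second-order sufficiency theorem,
$$x\text{ is a strict local minimizer of }\langle a,\psi\rangle=\langle a,z\rangle/L\text{ on }\{g\le0\},\text{ with value }1.\tag{3.3}$$
Lemma 2.3 therefore gives a retraction $\omega:C\to\Theta$ with $f\circ\omega\le f$. In particular, $\Theta$ is connected.

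We also use the scalar problems
$$\min\{f_m(x)\mid x\in M,\ g(x)\le0,\ u(x)=u\}.\tag{P$_u$}$$
Their KKT system is that of (P), without the requirements $\lambda\ge0$ and $f\le\bar y$.

**Lemma 3.4** *Assume the hypotheses of Theorem 3.3 and* (SOC). *For every $K\ge K_0$, the map $z$ takes $\Theta$ homeomorphically onto a convex set. Near $u(\Theta)$ there is a Lipschitz family $(\sigma(u),\lambda(u),\mu(u))$ of KKT triples of* (P$_u$) *with $\sigma\circ u=\mathrm{id}$ on $\Theta$.*

*Proof* At $x_0\in\Theta$, problem (P$_u$) satisfies the linear independence constraint qualification and the strong second-order sufficient condition. Under these conditions, nearby problems have locally unique KKT points, and these points and their multipliers are Lipschitz in the parameter (Robinson 1980). This defines $\sigma,\lambda,\mu$ locally.

Inequality (3.1), and hence (3.3), persists at these nearby triples. Thus $L\circ\sigma$, viewed as a function of $z$, has at every point a local affine majorant $\langle a,\cdot\rangle$ touching it there. A continuous function on a ball with this property is concave.

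Near $x_0$, the map $z$ identifies $\Theta$ with the subset of a ball defined by
$$z_k\le e^{K\bar y_k}\,(L\circ\sigma)(z),\qquad a_k\ge0\qquad(k=1,\dots,m).$$
The first inequalities define a convex set. In case (i), the second ones hold automatically nearby. In case (ii), $a_k$ is the value of a supporting line of $L\circ\sigma$ at an endpoint of the simplex. It is monotone in $z$, so the set is again convex.

Lemma 2.2 gives the first assertion. Since $u$ is injective on the compact set $\Theta$, the locally unique families fit together near $u(\Theta)$. □

**Lemma 3.5** *Under the same assumptions, for a suitable $K$, a neighborhood of $\Theta$ can be identified with an open convex set $G\subset\mathbb R^n$ so that:*

*(a) each $z_k$ is affine, and $L''\prec0$;*

*(b) each set $G\cap\{g_i\le0\}$ is convex, and $g_i$ has a smooth positive multiple on $G$ that is convex near each of its zeros.*

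*Proof* We begin with case (ii), taking $K=K_0$. The active set $I_0$ is locally constant on $\Theta$, hence constant. By the implicit function theorem, $\sigma$ is a smooth arc in $\{g_i=0,\ i\in I_0\}$. Condition (LI) lets us complete $z$ and $t_i:=-g_i$, $i\in I_0$, to a chart near $\Theta$, using functions that vanish on this arc. In that chart $\Theta$ is a segment or a point.

At a point of $\Theta$, consider $\langle a,z\rangle-L=L(\langle a,\psi\rangle-1)$. By (3.1), its restriction to $\{t=0\}$ has a critical point with positive definite Hessian. Its derivative in $t_i$ is $KL\mu_i>0$. Thus $L''$ is negative definite on $\{dt=0\}$, and $\partial L/\partial t_i<0$.

Substitute $t_i=\tau_i+N\tau_i^2$. Along $\Theta$, this adds $2N\sum_i(\partial L/\partial t_i)\,d\tau_i^2$ to $L''$, which becomes negative definite for large $N$. The affine function $-\tau_i$ is a positive multiple of $g_i$. A small convex neighborhood of $\Theta$ now serves as $G$.

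In case (i), the map $\sigma$ can have corners. We treat this case by letting $K$ grow.

*Step 1: coordinates on the level sets of $u$.* Since $\Theta$ is contractible, the bundle $\ker du$ is trivial near $\Theta$. For $\bar x$ near $\Theta$, choose local parametrizations $w\mapsto X(\bar x,w)$ of the level set of $u$ through $\bar x$, depending smoothly on $\bar x$, with $X(\bar x,0)=\bar x$. Let $\eta_i(\bar x)$ be the differential of $g_i(X(\bar x,\cdot))$ at $0$.

By (LI) and a partition of unity, there are $\delta_0>0$ and smooth vectors $e_i(\bar x)$, $i\in I$, such that $\eta_je_i=\delta_{ij}$ whenever $g_j(\bar x)\ge-2\delta_0$. Take
$$w+\sum_ie_i\big[g_i(X(\bar x,w))-g_i(\bar x)-\eta_iw\big]$$
as a new coordinate. It is tangent to $w$ at $0$, and after this change
$$g_j(X(\bar x,w))=g_j(\bar x)+\eta_jw\qquad\text{if }g_j(\bar x)\ge-2\delta_0.\tag{3.4}$$

*Step 2: smoothing.* Convolve $\mu$ and $\sigma$ with a nonnegative even mollifier of radius $1/K$, viewing $\sigma$ in the ambient Euclidean space. Call the first result $\bar\mu(u)$. Project the second to the nearest point of $\{x\in M\mid u(x)=u\}$ and call the result $\bar\sigma(u)$.

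Fix a compact neighborhood of $u(\Theta)$, interior to the domain of $\sigma$, on which $\lambda>0$ and (3.1) holds with $K_0$. For $u_0$ in it, write $(\sigma^0,\lambda^0,\mu^0)$ for the triple at $u_0$, and set $u=u_0+s/K$ with $|s|\le1$. In the rest of this proof, $O(\cdot)$ is uniform in $u_0$. It includes derivatives up to order two in $s$ and in the bounded variables introduced below. We have
$$\begin{gathered}\bar\sigma=\sigma^0+O(K^{-1}),\qquad\bar\mu=\mu^0+O(K^{-1}),\\ \bar\mu_ig_i(\bar\sigma)=O(K^{-2}),\qquad\mu_i^0g_i(\bar\sigma)=O(K^{-2}).\end{gathered}\tag{3.5}$$

The first line follows from Lipschitz continuity. For the second, consider the window $|s|\le2$. If $\mu_i$ vanishes throughout it, there is nothing to prove. If $g_i\circ\sigma$ vanishes throughout it, expand the composition of $g_i$ with the projection at $(u_0,\sigma^0)$. Its affine part commutes with convolution and its remainder is quadratic, so $g_i(\bar\sigma)=O(K^{-2})$. In the remaining case, complementarity forces each of $\mu_i$ and $g_i\circ\sigma$ to vanish somewhere in the window, and both factors are $O(K^{-1})$. The same cases show that $K^2\bar\mu_ig_i(\sigma)$ is bounded.

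*Step 3: rescaling.* Evaluate $e_i$ and $\eta_i$ at $\bar\sigma$, and put
$$\kappa_i:=\frac{\sqrt K\bar\mu_i}{1+\sqrt K\bar\mu_i},\qquad T:=\mathrm{Id}-\sum_i\kappa_ie_i\eta_i.$$
For large $K$, (3.4) applies to every index with $\kappa_i>0$. Hence $T^{-1}=\mathrm{Id}+\sqrt K\sum_i\bar\mu_ie_i\eta_i$, and $\eta_jT=(1-\kappa_j)\eta_j$ for the indices in (3.4).

Write $x=X(\bar\sigma,K^{-1/2}TW)$, with $W$ bounded. A superscript $0$ will mean that $\bar\sigma,\bar\mu$ are replaced by $\sigma^0,\mu^0$. If $g_j(\sigma^0)\ge-\delta_0$, then (3.4) and (3.5) give
$$(\sqrt K+K\bar\mu_j)\,g_j(x)=c_j+\eta_j^0W+O(K^{-1/2}),\qquad c_j:=\sqrt K\,g_j(\sigma^0)\le0.\tag{3.6}$$
The other constraints are negative at $x$.

The differential of $f_m(X(\bar\sigma,\cdot))$ at $0$ is $-\sum_i\bar\mu_i\eta_i+O(K^{-1})$. Taylor's formula yields
$$\begin{gathered}K\big(f_m(x)-f_m(\bar\sigma)\big)=R(W)+O(K^{-1/2}),\\ R(W):=-\sum_i\kappa_i^0\eta_i^0W+\tfrac12H[T^0W].\end{gathered}\tag{3.7}$$
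Here $H$ is the Hessian of $f_m(X(\sigma^0,\cdot))$ at $0$. By (3.4), it is the restriction of $\mathcal L''$ to $\ker du$. By (3.1), it is positive definite on the common kernel of the $\eta_i^0$ with $\mu_i^0>0$.

The point $\sigma(u)$ equals $X(\bar\sigma,w)$ with $K|w|$ bounded. Its coordinate is therefore
$$W=\sqrt K\,w+K\sum_i\bar\mu_i\big(g_i(\sigma)-g_i(\bar\sigma)\big)e_i,\tag{3.8}$$
which tends uniformly to $0$ as $K\to\infty$.

*Step 4: convexity within a level set.* Substitute
$$W=Y+\sum_ie_i\big(\alpha|Y|^2-N(\eta_iY)^2\big).$$
With coefficients frozen at $\sigma^0$, define functions of $Y$ by
$$\phi:=e^{-R(W)},\qquad\gamma_j:=e^{2N(c_j+\eta_j^0W)}-1\quad(c_j\ge-1).$$
Then $\gamma_j''(0)=4N\alpha e^{2Nc_j}\mathrm{Id}$, and
$$-\phi''(0)[Y]=H[T^0Y]-\Big(\sum_i\kappa_i^0\eta_i^0Y\Big)^2+2N\sum_i\kappa_i^0(\eta_i^0Y)^2-2\alpha\sum_i\kappa_i^0|Y|^2.$$
For all $K\ge1$, the parameters $(u_0,\kappa^0)$ lie in the compact set given by
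$$\mu_i^0/(1+\mu_i^0)\le\kappa_i^0\le1,\qquad\kappa_i^0g_i(\sigma^0)=0.$$
On the null space of the third term, the first two terms reduce to $H[Y]$, which is positive for $Y\ne0$. By Lemma 2.1, we can fix $N$ large and then $\alpha>0$ small so that $\phi''(0)$ is uniformly negative definite.

Choose $\varepsilon>0$, independent of $K$ and $u_0$, with the following properties on $|Y|\le2\varepsilon$: the substitution is a diffeomorphism, $-\phi''$ and $\gamma_j''$ are uniformly positive definite, and $|\eta_i^0W|\le1/2$ for all $i$. By (3.6), constraints with $c_j<-1$ are negative there for large $K$.

Put $Y_*:=-\varepsilon'\sum_ie_i$. For a small fixed $\varepsilon'>0$, we have $|Y_*|<\varepsilon/2$, and the numbers $\gamma_j(Y_*^0)$ are uniformly negative.

*Step 5: joint convexity.* Set $\ell:=L(\bar\sigma)$ and use the coordinates
$$z,\qquad v:=\ell(z)(Y-Y_*),\qquad|v|\le\varepsilon\ell(z).$$
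The function
$$\hat g_j:=\ell\cdot\big(\exp[2N(\sqrt K+K\bar\mu_j)g_j]-1\big)$$
is a smooth positive multiple of $g_j$. Extend $\ell$, $L$ and $\hat g_j$ to functions homogeneous of degree one in $(z,v)$. Since $\ell=z_ke^{-Kf_k(\bar\sigma)}$ for every $k$,
$$\ell=\prod_kz_k^{\lambda_k^0}\cdot\exp\Big(-K\sum_k\lambda_k^0f_k(\bar\sigma)\Big).$$
By (3.5) and $d\mathcal L(\sigma^0)=0$, the exponent is a constant plus $O(K^{-1})$.

Divide each $z_k$ by its value at $u_0$, and divide $v,\ell,L,\hat g_j$ by the value of $\ell$ there. These linear changes preserve definiteness of Hessians. Now $s_k=\log(z_k/z_m)$. Near $z=(1,\dots,1)$, formulas (3.6) and (3.7) show that $\ell$, $L$ and $\hat g_j$ (for $c_j\ge-1$) differ in $C^2$ by $O(K^{-1/2})$ from
$$\ell_0:=\prod_kz_k^{\lambda_k^0},\qquad\ell_0\,\phi(Y_*^0+v/\ell_0),\qquad\ell_0\,\gamma_j(Y_*^0+v/\ell_0).$$

For any function $\zeta$, and $Y=Y_*^0+v/\ell_0$, differentiation along a straight line gives
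$$\big(\ell_0\,\zeta(Y)\big)''=\ell_0''\,\big[\zeta(Y)+\zeta'(Y)(Y_*^0-Y)\big]+\ell_0\,\zeta''[\dot Y].$$
For $\zeta=\phi$, the bracket is at least $\phi(Y_*^0)>0$. For $\zeta=\gamma_j$, it is at most $\gamma_j(Y_*^0)<0$. At $z=(1,\dots,1)$,
$$\ell_0''=-\sum_k\lambda_k^0\Big(\dot z_k-\sum_{k'}\lambda_{k'}^0\dot z_{k'}\Big)^2.$$
The weights $\lambda_k^0$ are bounded away from zero. Hence, on the hyperplane $\dot z_m=0$, the Hessians of the models for $-L$ and $\hat g_j$ are uniformly positive definite, as is that of $-\ell_0$ in the variable $z$.

For large $K$, the same holds for the actual functions. By homogeneity, the radial direction lies in the kernel of each Hessian. Definiteness therefore passes to every hyperplane transverse to that direction, including the original slice $\sum_kz_k=1$.

Fix such a $K$ and a small compact convex neighborhood $Z$ of $z(\Theta)$. Since $\ell$ is concave, the tube $\{z\in Z,\ |v|\le\varepsilon\ell(z)\}$ is convex. By (3.8), its interior $G$ contains $\Theta$. In the tube, each set $\{g_j\le0\}$ is locally convex, and its slices at fixed $z$ are convex and contain $v=0$. It is therefore connected, and Lemma 2.2 shows that it is convex. □

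*Proof of Theorem 3.3* Suppose first that (P) has a convex fractional form, and work in its coordinates. Let $\xi\ne0$ belong to the subspace in Definition 3.1(ii). If $\lambda_k>0$, then $f_k''[\xi]=p_k''[\xi]/q_k>0$. If $\mu_i>0$, then $g_i''[\xi]\ge0$. Thus (SOC) holds.

Conversely, assume (SOC) and take $G$ from Lemma 3.5. Let $q_k$ be the affine function on $\mathbb R^n$ that equals $z_k$ on $G$. By (3.2), along every line in $G$,
$$K(q_kf_k)''=z_k\Big(\frac{\dot z_k}{z_k}-\frac{\dot L}{L}\Big)^2-\frac{z_k\ddot L}{L}>0.\tag{3.9}$$

Choose a compact convex body $B\subset G$ with smooth, positively curved boundary and $\Theta\subset\operatorname{int}B$. After multiplying $g_i$ by a smooth positive function on $M$, we may assume that it is convex near each of its zeros in a neighborhood of $B$.

Let $x\in C\cap\partial B$ and put $\xi:=x-\omega(x)$. This vector points strictly out of $B$. The strictly convex function $q_k\cdot(f_k-f_k(x))$ vanishes at $x$ and is nonpositive at $\omega(x)$, so $df_k\xi>0$. Lemma 3.5(b) gives $dg_i\xi\ge0$ for active $i$. By linear independence of the active constraints, a small perturbation of $\xi$ is an outward ascent vector. The construction in Sect. 2 therefore gives an ascent field $V$ that points strictly outward along all of $\partial B$.

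On the compact set $C\setminus\operatorname{int}B$, the function $Vf_1$ has a positive lower bound. Every backward trajectory from $C$ thus reaches $B$. In the notation of Lemma 2.4, $C\subset B\cup O$. Define
$$D:=\Psi(C),\qquad p_k:=q_k\cdot(f_k\circ\Phi).$$
Apply Lemma 2.4 to $f_k$, $q_k$ and $E=C\setminus\operatorname{int}B$. Together with (3.9), it gives $p_k''\succ0$ on $D$ for large $c$ and $A$.

Next apply the lemma with $F=g_i$ and $q=1$. Take for $E$ a small compact neighborhood, in $\{s\ge0\}$, of the zeros of $g_i$ in $C\setminus\operatorname{int}B$. If $E$ and $s_0>0$ are small enough, then $g_i''(\theta,t)\succeq0$ whenever $(\theta,s)\in E$ and $0\le t\le s\le s_0$. For $s\ge s_0$, the term $\varkappa(P(s)-1)\ge\varkappa A\chi(s_0)$ dominates the bounded term $g_i''(d)$ when $A$ is large. By (2.1), $g_i\circ\Phi$ is convex near each of its zeros in $D$.

Near any of its points, $D$ is now defined by convex inequalities, namely the active ones among $g_i\circ\Phi\le0$ and $p_k-\bar y_kq_k\le0$. Since $D$ is compact and connected, it is convex by Lemma 2.2. □

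The next statement is a converse to Theorem 3.8 of Chuong and Kim (2016).

**Corollary 3.6** *Assume* (LI) *and condition (i) of Theorem 3.3. Suppose that every KKT point is weakly efficient, both for* (P) *and for all sufficiently $C^2$-small perturbations of $f$ and $g$. Then* (P) *has a convex fractional form. In particular, its objectives can be written as ratios that are strictly generalized convex-affine on $C$ at every point.*

*Proof* Suppose that (SOC) fails at $(x,\lambda,\mu)$ in a direction $\xi\ne0$. Near $x$, subtract $\varepsilon|\cdot-x|^2$ from every $f_k$, and subtract $\varepsilon$ from every $g_i$ with $\mu_i=0$. The triple remains a KKT triple, and now $\mathcal L''[\xi]<0$.

By (LI), there is a curve tangent to $\xi$ along which $u$ and the remaining active constraints are constant. Along it, each objective changes by the same amount as $\mathcal L$. Hence $x$ is not weakly efficient, a contradiction. Theorem 3.3 now applies.

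For the last assertion, use the functions $p_k\circ\Phi^{-1}$ and $q_k\circ\Phi^{-1}$, and absorb the constraints into the set $C$. The inequalities in Definition 3.7(ii) of Chuong and Kim (2016) hold at $\bar x=\Phi(\bar d)$ and $x=\Phi(d)$ with $\nu=\Phi'(\bar d)(d-\bar d)$. □

The following examples show that the denominators are essential.

**Example 3.7** The test problem of Fonseca and Fleming (1995) has objectives
$$f_1(x)=1-e^{-|x-e|^2},\qquad f_2(x)=1-e^{-|x+e|^2},\qquad|e|=1.$$
On the ball $|x|^2\le4$, its KKT set is the segment $[-e,e]$, and (LI), (SOC) and (ii) hold. It therefore has a convex fractional form. However, $\max(f_1,f_2)\ge1-e^{-1}$ everywhere, while both components of $\frac12(f(e)+f(-e))$ are below $\frac12$. No change of variables makes the problem convex.

**Example 3.8** Let $M\subset\mathbb R^m$ be a smooth hypersurface whose normals have positive components. Let $f$ be the inclusion, and suppose that $C=M\cap\{y\le\bar y\}$ is nonempty, compact and connected. Then (LI) and (i) hold, and (SOC) is vacuous. Every point of $C$ is a KKT point, hence efficient in the convex fractional form. Thus $C$ is the Pareto front of a convex fractional program, whatever its curvature.

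## 4 Vanishing multipliers in multiobjective optimization

In this section there are no bounds on the objectives. We first show that the alternative (i) or (ii) cannot be removed from Theorem 3.3. Recall that a convex function divided by a positive affine function is quasiconvex.

**Theorem 4.1** *There is a problem* (P) *with eighteen objectives on a ball $C\subset\mathbb R^{20}$ that satisfies* (LI) *and* (SOC), *has no KKT point on the boundary, and has the following property. No continuous map $\Phi$ from a convex subset of a Euclidean space onto $C$ makes all the functions $f_k\circ\Phi$ quasiconvex.*

*Proof* We first construct nine functions on $\mathbb R^2$ whose sign vectors cannot all be attained by nine affine functions. Only sign vectors without zero entries are counted.

We use the following observation. Suppose that four affine functions on $\mathbb R^2$ have a linear relation that is unique up to scale and has no zero coefficient. Up to an overall sign, they attain every sign vector except that of the relation. If four other affine functions attain all their sign vectors, every nonzero relation among the latter therefore has the same signs, up to an overall sign.

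Take linearly independent affine functions $\alpha_1,\alpha_2,\alpha_3$. For each permutation $\pi$ of $(1,2,\frac12)$, put $\alpha_\pi:=\sum_ic_{\pi i}\alpha_i$, with positive coefficients satisfying
$$(c_{\pi1}/c_{\pi2},\ c_{\pi2}/c_{\pi3},\ c_{\pi3}/c_{\pi1})=\pi.$$
For a generic choice of the $\alpha_i$, the nine gradients are pairwise independent.

An even permutation $\pi$ and an odd permutation $\pi'$ agree in exactly one position. If it is the first, then
$$\alpha_\pi/c_{\pi2}-\alpha_{\pi'}/c_{\pi'2}=c\,\alpha_3,\qquad c\ne0.$$
These three functions have a common zero, at which $\alpha_1\ne0$. Using a fixed cutoff, replace $\alpha_3$ near this point by $\alpha_3':=\alpha_3+\delta\operatorname{sgn}(c)\alpha_1$, where $\delta>0$ is small. Then
$$\alpha_\pi/c_{\pi2}-\alpha_{\pi'}/c_{\pi'2}=c\,\alpha_3'-\delta|c|\alpha_1.\tag{4.1}$$
Make the cyclically corresponding change for each of the nine pairs $(\pi,\pi')$, using disjoint supports. Call the resulting nine functions $\phi_1,\dots,\phi_9$. Six of them are still affine, and all their Hessians are $O(\delta)$ and supported in a fixed compact set $S$.

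For small $\delta$, all the original sign vectors persist. Moreover, the modified functions attain every sign vector of the quadruple in (4.1), because its only new cell is a small triangle on which the cutoff equals $1$.

Suppose that affine functions $\tilde\alpha_i,\tilde\alpha_\pi$ attain all sign vectors of $\phi$. The observation gives $\tilde\alpha_\pi=\sum_i\tilde c_{\pi i}\tilde\alpha_i$ with positive coefficients. Applied to (4.1), it gives
$$\tilde c_{\pi1}/\tilde c_{\pi2}<\tilde c_{\pi'1}/\tilde c_{\pi'2},$$
and similarly for the other pairs. The product of these nine inequalities is $1<1$. Hence no such affine functions exist.

We now define the problem. Index the standard basis $e_j$ of $\mathbb R^{18}$ by $j=(k,\pm)$, and put
$$f_j(x,w):=\pm\phi_k(x)+\varepsilon|x|^2+|w-\varepsilon e_j|^2,\qquad(x,w)\in\mathbb R^2\times\mathbb R^{18}.$$
Let $C$ be a ball about the origin so large that every objective has positive radial derivative on its boundary. There are then no boundary KKT points. The derivatives in $w$ give (LI), and show that $w=\varepsilon\lambda$ at a KKT point.

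To verify (SOC), we need only consider $x\in S$. Let $(\xi,\zeta)\ne0$ lie in the subspace of Definition 3.1(ii). If two different indices $k$ occur in the support of $\lambda$, pairwise independence gives $|\xi|=O(\varepsilon)|\zeta|$. The term $2|\zeta|^2$ then makes $\mathcal L''$ positive. If only one index $k$ occurs, stationarity gives $\lambda_{k,+}-\lambda_{k,-}=O(\varepsilon)$. Hence
$$\mathcal L''[(\xi,\zeta)]\ge\big(2-O(\delta)\big)\varepsilon|\xi|^2+2|\zeta|^2>0.$$
Thus (SOC) holds for a small fixed $\delta$ and all small $\varepsilon>0$.

Choose one *witness* point for each sign vector of $\phi$. Choose a triangle $\Delta\subset\mathbb R^2$ containing the witnesses in its interior, with sides on level lines of three of the affine $\phi_k$. These choices do not depend on $\varepsilon$, and we take $C\supset\Delta\times\{0\}$.

Suppose that $\Phi$ exists. Composing it with an affine map gives a continuous map $d\mapsto(x(d),w(d))$ on $\Delta$ that sends each vertex $d$ to $(d,0)$ and makes every objective quasiconvex. The objectives are bounded above by their values at the vertices, so $x(d)$ and $w(d)$ are bounded independently of $\varepsilon$. On $\Delta$, therefore,
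$$f_{k,\pm}=\pm\phi_k(x)+|w|^2+O(\varepsilon).$$
Consequently, for any constant $c$, if
$$|\phi_k(x)-c|+|w|^2=O(\varepsilon)\tag{4.2}$$
holds at both ends of a segment, it holds along that segment. In particular, (4.2) holds on each side of $\Delta$, with the corresponding $k$ and $c$. A winding number argument shows that $x(\Delta)$ contains all the witnesses when $\varepsilon$ is small.

We claim that $|w|^2=O(\varepsilon)$ throughout $\Delta$. Denote the vertices by $d_0,d_1,d_2$. Choose $k$ and a sign so that $\varphi:=\pm\phi_k$ equals $c$ at $d_1,d_2$ and is smaller at $d_0$. Quasiconvexity gives $\varphi(x)\le c+O(\varepsilon)$ on $\Delta$.

The chords through a given interior point that join $[d_0,d_1]$ to $[d_0,d_2]$ form a continuous family. It begins with a chord ending at $d_1$ and finishes with one ending at $d_2$. The difference of $\varphi(x)$ between the two endpoints starts at least $-O(\varepsilon)$ and finishes at most $O(\varepsilon)$. On some chord it is therefore $O(\varepsilon)$, and (4.2) proves the claim.

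Choose preimages of the witnesses in $\Delta$. For small $\varepsilon$, quasiconvexity gives $f_{k,+}<0$ on the convex hull of those with $\phi_k<0$, and $f_{k,-}<0$ on the convex hull of the others. Since $f_{k,+}+f_{k,-}\ge0$, these hulls are disjoint, and an affine function separates them strictly. The nine separating functions attain all sign vectors of $\phi$, a contradiction. □

We do not know the smallest number of objectives for which such an example exists. The obstruction disappears if each objective is given a slack variable, which does not change the Pareto front. The next result needs neither (LI) nor positivity of any multiplier.

**Theorem 4.2** *Let* (P) *satisfy the standing assumptions and* (SOC), *with no bounds on the objectives. For $K\ge K_0$, there are a closed convex set $D\subset(0,\infty)^m\times\mathbb R^n$ and a homeomorphism $(y,v)\mapsto(x,s)$ of $D$ onto $C\times\mathbb R^m_+$ such that*
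$$f_k(x)+s_k=\frac{y_k\log y_k}{Ky_k},\qquad k=1,\dots,m.$$

*Proof* Let $a\ge0$ be nonzero. By (3.3), every KKT point of $\langle a,\psi\rangle$ on $C$ is a strict local minimizer. By Lemma 2.3, these points form a compact connected set. A point of this set at which $\langle a,\psi\rangle$ is largest is isolated in it. Hence there is exactly one KKT point, and it is the unique global minimizer.

For $y\in\mathbb R^m$, put
$$r(y):=\max_{x\in C}\min_k\big(y_k-\psi_k(x)\big),\qquad C_y:=\{x\in C\mid\psi(x)\le y\}.$$
A maximizer $x$ is a KKT point of $\langle a,\psi\rangle$ for some probability vector $a$ supported on the minimizing indices. Therefore $r(y')\le\langle a,y'-\psi(x)\rangle$ for all $y'$, with equality at $y$. It follows that $r$ is concave. Also, $C_y$ is empty if $r(y)<0$ and is a single point if $r(y)=0$.

Suppose that $r(y^0)>0$. At each point of $C_{y^0}$, some vector increases all active functions among $g_i$ and $\psi_k-y_k^0$. Otherwise that point would minimize some $\langle a,\psi\rangle$ with value $\langle a,y^0\rangle$, forcing $r(y^0)\le0$.

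We now use the usual stability argument for feasible sets (cf. Guddat et al. 1986). Patch these vectors into a smooth field. Its flow gives a two-sided collar of $\partial C_{y^0}$. For $y$ near $y^0$, the maximum of the functions $g_i$ and $\psi_k-y_k$ increases strictly along each collar interval. Its zero depends continuously on the interval and on $y$. Reparametrizing the intervals gives a local trivialization of the family $C_y$. Since $\{r>0\}$ is convex, the resulting bundle is trivial.

To identify its fiber, take $y_1$ slightly above $\min_C\psi_1$ and the other $y_k$ large. Then $C_y$ is a small sublevel set around the unique minimizer of $f_1$. Use the active functions $t_i=-g_i$ as part of a chart and substitute $t_i=\tau_i+N\tau_i^2$. At the minimizer, this adds $2N\sum_i\mu_i\,d\tau_i^2$ to $f_1''$, which becomes positive definite by (SOC) and Lemma 2.1. In this chart $C_y$ is a convex body, so the fiber is a closed $n$-ball.

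Let $\beta(\cdot,y)$ identify $C_y$ with the unit ball through the trivialization, and define
$$D:=\{(y,v)\mid |v|\le r(y)\}.$$
This set is closed and convex. For $x\in C_y$, send $(x,y)$ to $(y,r(y)\beta(x,y))$ if $r(y)>0$, and to $(y,0)$ if $r(y)=0$. This is a continuous proper bijection onto $D$, hence a homeomorphism. Finally, the relations $s_k=K^{-1}\log y_k-f_k(x)$ identify its domain with $C\times\mathbb R^m_+$. □
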